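# The optimal degree in the polydisc Nullstellensatz for curves and for 3D systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilizing a multidimensional ($n$D) system amounts to finding, in an ideal $I\subset\mathbb Q[z_1,\dots,z_n]$, a *stable* polynomial, that is, one without zeros in the closed unit polydisc. Bouzidi, Cluzeau, Moroz and Quadrat constructed such a polynomial when the variety $V(I)$ is finite. We study the degree that is needed when $V(I)$ contains curves.

Suppose that $V(I)$ avoids the closed polydisc of radius $1+\delta$, with $0<\delta\le1/2$, and that its components are points, curves or hypersurfaces. The last condition is automatic for $n=3$. If $I$ is generated in degree at most $D$, with $D\ge2$, we prove that it contains a stable polynomial of degree at most $D^{O(n)}\log^2(1/\delta)$. The order $\log^2(1/\delta)$ is optimal for every $n\ge3$. More generally, for every $k\ge1$ and small $\delta$, we give $k$-dimensional varieties of bounded degree in $\mathbb C^{2k+1}$ that require degree at least $c_k\log^{2k}(1/\delta)$.

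## 1. Introduction

In the fractional representation approach, an $n$D system is described by a transfer matrix of rational functions in $z_1,\dots,z_n$. Stability means the absence of poles in $\overline{\mathbb U}^n=\overline{\mathbb U}^n_1$, where
$$\overline{\mathbb U}^n_R=\{z\in\mathbb C^n \mid |z_1|\le R,\dots,|z_n|\le R\}.$$
Let $I=\langle p_1,\dots,p_r\rangle$ be the ideal of the reduced minors of the plant. Internal stabilizability is equivalent to $V(I)\cap\overline{\mathbb U}^n=\emptyset$ (Lin, 1998). Under this condition, the *polydisc Nullstellensatz* (Bridges et al., 2004) provides a stable polynomial $s=\sum u_ip_i$. A controller is built from the cofactors $u_i$, so its size depends on the degree of $s$.

Building on Xu et al. (1994), Bouzidi et al. (2017) showed how to compute $s$ exactly over $\mathbb Q$ when $I$ is zero-dimensional and radical. The degree of their polynomial is bounded in terms of the number of points of $V(I)$, however close these are to the polydisc. The passage from $s$ to a controller was later made algorithmic, and implemented for 2D systems (Bouzidi et al., 2019, 2020).

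For a 3D system, $V(I)$ usually contains curves. If $V(I)$ avoids $\overline{\mathbb U}^n_{1+\delta}$, one can obtain $s$ by truncating the Taylor series of a holomorphic solution of $\sum g_ip_i=1$. The resulting degree bounds grow at least like $1/\delta$, which can be exponential in the bit-size of the plant.

Our first contribution (Theorem 4) concerns ideals, radical or not, whose variety consists of points, curves and hypersurfaces. This class contains all stabilizable 3D systems. For generators of degree at most $D$, we obtain a stable $s\in I$ with
$$\deg s\le D^{O(n)}\log^2(1/\delta).$$
The exponent $2$ does not depend on the number of variables, and no smoothness or genericity is assumed.

Our second contribution (Theorem 8) is a lower bound of order $\log^{2k}(1/\delta)$ for an explicit family of $k$-dimensional varieties in $\mathbb C^{2k+1}$. For $k=1$ it matches the upper bound. In particular, for three variables and generators of fixed degree $D\ge4$ and bit-size $\tau$, the worst-case degree is $\Theta(\tau^2)$. For larger $k$, it shows that no bound $C(n,D)\log^A(1/\delta)$ with an absolute exponent $A$ holds for all ideals. We have not found either theorem in the published literature. We prove no upper bound for components of dimension $2,\dots,n-2$.

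Several tools are classical. Poles that cluster geometrically, and the squared logarithm that goes with them, come from the work of Zolotarev and of Newman (1964). Lemma 6 solves a second Cousin problem with bounds, a subject studied by Stout (1968), by the Cauchy integral familiar from scalar Riemann–Hilbert problems. Measuring the distance to a variety by its Chow form follows Brownawell (1987); see also Ji et al. (1992). The averaging in Lemma 9 is in the spirit of Carleman's method.

Section 2 collects preliminary facts. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 gives an explicit 3D example and the consequences for controllers.

## 2. Preliminaries on algebraic curves

In Sections 2 and 3, we take $n\ge2$ and $0<\delta\le1/2$, we put $L=\log(1/\delta)$, and $d$ is the degree of the variety under study. The letter $\kappa$ denotes a quantity bounded by $(nd)^C$ for an absolute constant $C$. It may change from line to line. We write $|z|$ and $\operatorname{dist}$ for the Euclidean norm and distance.

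**Lemma 1** (Hörmander, 1990, Theorem 4.4.2). *Let $\varphi$ be plurisubharmonic on $\mathbb C^n$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial u=g$ has a solution with*
$$\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

Let $V\subset\mathbb C^n$ be an irreducible curve of degree $d$ on which no coordinate is constant. Let $X$ be the compact Riemann surface that normalizes its projective closure $\overline V$. The coordinates define meromorphic functions $v_1,\dots,v_n$ on $X$, of degree at most $d$. By the Riemann–Hurwitz formula, each has at most $d^2$ critical points.

**Lemma 2.** *If $i\ne j$ and each of $\Lambda,\Lambda'\subset\mathbb C$ is a real line or a circle, then $v_i^{-1}(\Lambda)\cap v_j^{-1}(\Lambda')$ has at most $\kappa$ isolated points.*

*Proof.* Away from its poles, $(v_i,v_j)$ maps $X$ onto a plane curve $\mathcal C$ of degree at most $d$, with at most $d$ points in each fibre. The curve $\mathcal C$ has at most $d^2$ singular points. Over the other points the map is open, so it sends the isolated points in question to isolated points of $\mathcal C\cap(\Lambda\times\Lambda')$. This is a real algebraic subset of $\mathbb R^4$ defined in degree at most $\max(2,d)$. By the Milnor–Thom bound it has $O(d^4)$ connected components (see Basu et al., 2006). ∎

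We also need a weight that is singular on $V$, with constants depending only on $n$ and $d$.

**Lemma 3.** *There is a plurisubharmonic function $\psi$ on $\mathbb C^n$ such that $e^\psi$ is locally Lipschitz, vanishes on $V$, and satisfies*
$$\left(\frac{\min(1,\operatorname{dist}(z,V))}{n(2+|z|)}\right)^{2d}\le e^{\psi(z)}\le(1+|z|^2)^d.$$

*Proof.* The Chow form $\Phi(u,u')$ of $\overline V$ has bidegree $(d,d)$ in two linear forms on $\mathbb C^{n+1}$. It vanishes exactly when $u$ and $u'$ have a common zero on $\overline V$. With one argument fixed, it is a constant times a product $\prod_{l=1}^du(\xi_l)$, where the $\xi_l$ are unit vectors representing points of $\overline V$.

Normalize $\Phi$ so that the maximum of $|\Phi|$ on pairs of unit forms is $1$, attained at $(u_0,u_0')$. Put $u_{\alpha,z}(x_0,x)=\alpha\cdot(x-x_0z)$ and
$$\psi(z)=\log\max_{|\alpha|=|\alpha'|=1}|\Phi(u_{\alpha,z},u_{\alpha',z})|.$$
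Since $|u_{\alpha,z}|^2\le1+|z|^2$, only the lower bound needs an argument.

Let $q=\min(1,\operatorname{dist}(z,V))/(2+|z|)$. If the unit vector $\xi$ represents $x\in V$, the linear form $\alpha\mapsto u_{\alpha,z}(\xi)$ has norm $|x-z|/\sqrt{1+|x|^2}\ge q$. If $\xi$ is at infinity, the norm is $1$. The mean of $\log|\alpha_1|$ on the unit sphere is $-\frac12\sum_{j<n}1/j\ge-\log n$. Hence any $d$ such forms have a product of modulus at least $(q/n)^d$ at some unit $\alpha$.

Applying this to $\Phi(\cdot,u_0')$ gives $\alpha$ with $|\Phi(u_{\alpha,z},u_0')|\ge(q/n)^d$. Applying it next to $\Phi(u_{\alpha,z},\cdot)$ gives $e^{\psi(z)}\ge(q/n)^{2d}$. ∎

## 3. An effective degree bound

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $0<\delta\le1/2$. Let $V\subset\mathbb C^n$ be an algebraic set disjoint from $\overline{\mathbb U}^n_{1+\delta}$, each of whose irreducible components has dimension $0$, $1$ or $n-1$.*

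*(a) If $d$ is the sum of the degrees of the components, some stable $s\in\mathbb C[z]$ of degree at most $(nd)^C\log^2(1/\delta)$ vanishes on $V$.*

*(b) If $V=V(I)$, where $I\subset\mathbb Q[z]$ is generated in degree at most $D$ and $D\ge2$, then $I$ contains a stable polynomial of degree at most $D^{Cn}\log^2(1/\delta)$.*

The main case is that of a curve as in Section 2, and we assume this until the proof of the theorem. The plane projections of $V$ may all meet the bidisc, so their equations need not be stable. We first cut slits in each coordinate plane, so that the useful parts of these projections separate from the rest. We then find holomorphic equations for the useful parts, and finally replace their product by a polynomial.

Choose $R_1,\dots,R_n\in(1+\delta/2,1+\delta)$ such that
$$T=\bigcup_{i\ne j}\{x\in X\mid |v_i(x)|=R_i,\ |v_j(x)|=R_j\}$$
is finite. This is possible because a semialgebraic map from a surface to $\mathbb R^2$ has finite generic fibres. Lemma 2 gives $\#T\le\kappa$.

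Let $E_j$ be the set of values $v_j(x)$ of modulus in $[R_j,4)$, where $x$ lies in $T$ or is a critical point of $v_j$. Thus $\#E_j\le\kappa$. Define
$$G_j=\{|\zeta|<4\}\setminus\bigcup_{e\in E_j}[1,\infty)\,e,\qquad K_j=X\setminus v_j^{-1}(G_j),\qquad W_j=\{x\in X\mid |v_j(x)|\ge R_j\}.$$
The slit disc $G_j$ is star-shaped about $0$. We have $K_j\subset W_j$, and the $W_j$ cover $X$ by the hypothesis on $V$. Fix a semialgebraic triangulation of $X$ in which all $K_j$ and $W_j$ are subcomplexes.

For $i<j$, call a connected component of $X\setminus(K_i\cup K_j)$ *good* if it has no point where both $|v_i|$ and $|v_j|$ are at most $1+\delta/2$. Let $Z_{ij}$ be the closure of the union of the good components.

**Lemma 5.** *Every point of $X\setminus(K_1\cup\dots\cup K_n)$ lies in some $Z_{ij}$.*

*Proof.* Choose $R'<R_i$ larger than the moduli of all critical values of $v_i$ in $G_i$. The radial retraction of $G_i$ onto $\{|\zeta|\le R'\}$ lifts through $v_i$. So both $X\setminus K_i$ and $X\setminus W_i$ deformation retract onto $\{|v_i|\le R'\}$. The duality $H^q(W_i,K_i)\cong H_{2-q}(X\setminus K_i,X\setminus W_i)$ (Spanier, 1966, §6.2) then gives
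$$H_*(W_i,K_i;\mathbb Q)=0.\tag{1}$$

Label each triangle by the least $i$ for which it lies in $W_i$. Let $A_i$ be the sum of the positively oriented triangles of label $i$. Write $\partial A_i=\sum_{j\ne i}\gamma_{ij}$, where $\gamma_{ij}=-\gamma_{ji}$ consists of the edges between labels $i$ and $j$.

If a vertex $x$ occurs in $\partial\gamma_{ij}$, at least three labels $p<q<l$ occur around it. An open triangle of label $l$ misses $W_p$ and $W_q$, so $|v_p(x)|=R_p$ and $|v_q(x)|=R_q$. Hence $x\in T\cap W_i\subset K_i$. This shows that $\gamma_{ij}$ is a relative cycle of $(W_i,K_i)$.

By (1), there is a 2-chain $B_{ij}$ in $W_i$ such that $\partial B_{ij}-\gamma_{ij}$ is supported in $K_i$. Then $A_i-\sum_{j\ne i}B_{ij}$ is a relative 2-cycle. By (1) again, and since there are no 3-simplices, it is supported in $K_i$. Put $c_{ij}=B_{ij}+B_{ji}$. On each triangle not contained in $\bigcup K_i$, the chain $\sum_{i<j}c_{ij}$ has the same coefficient as $\sum A_i$, namely $1$.

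The boundary of $c_{ij}$ is supported in $K_i\cup K_j$, so its coefficient is constant on each component of $X\setminus(K_i\cup K_j)$. Since $c_{ij}$ is supported in $W_i\cup W_j$, this constant is zero unless the component is good. Given $x\notin\bigcup K_i$, some $c_{ij}$ is nonzero on a triangle containing $x$. Then $x\in Z_{ij}$. ∎

Put $\rho=\delta/100$. For $\epsilon>0$, let $G_j^\epsilon$ be the set of points at distance more than $\epsilon$ from $\mathbb C\setminus G_j$.

**Lemma 6.** *For $i<j$, there is a holomorphic function $S_{ij}$ on $G_i\times G_j$ whose zeros are the points of $(v_i,v_j)(Z_{ij})$ in this domain, and such that*
$$|S_{ij}|\le e^{\kappa L}\ \text{ on }G_i^\rho\times G_j^\rho,\qquad |S_{ij}|\ge e^{-\kappa L}\ \text{ on }\overline{\mathbb U}^2.$$

*Proof.* Write $a=v_i$, $b=v_j$ and $Z=Z_{ij}$. Let $\Gamma$ be the part of the oriented boundary $\partial Z$ formed by the edges not contained in $K_j$. Then $a\in\partial G_i$ on $\Gamma$, and $b\in\partial G_j$ on the rest of $\partial Z$.

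*Construction.* Take a generic $a_*$ of modulus $4$. Let $\log\zeta$ be a branch cut along the ray through $a_*$, with imaginary part at most $2\pi$ in modulus. Since $G_i$ is star-shaped,
$$\mathcal L(\zeta,z)=\log\zeta+\operatorname{Log}(1-z/\zeta)\qquad(\zeta\in\partial G_i,\ z\in G_i)$$
is a logarithm of $\zeta-z$. It is holomorphic in $z$, and $|\Im\mathcal L|\le3\pi$. Let $x_1,\dots,x_m$, with $m\le d$, be the points of $\Gamma$ where $a=a_*$. For $z\in G_i$ and $w\in G_j\setminus b(\Gamma)$, set
$$S_{ij}(z,w)=\prod_{x\in Z,\ b(x)=w}(a(x)-z)\ \prod_{l=1}^m(w-b(x_l))\ \exp\left(-\frac1{2\pi \mathrm i}\int_\Gamma\mathcal L(a,z)\frac{db}{b-w}\right),\tag{2}$$
where the first product counts multiplicities.

We show that (2) extends holomorphically near any $(z_0,w_0)\in G_i\times G_j$. At $x_l$, the function $a$ runs counterclockwise along $\Gamma$. A small move of $a_*$, taking $x_l$ to $x_l'$, therefore multiplies the exponential by $\prod_l(w-b(x_l))/(w-b(x_l'))$. This leaves (2) unchanged, so we may assume that $b(x_l)\ne w_0$ for all $l$.

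Around each point of $\Gamma\cap b^{-1}(w_0)$, take a small disc $\Delta$ on which $\mathcal L(a,z)$ extends holomorphically for $z$ near $z_0$. Replace $Z$ by $Z\setminus\Delta$ and $\Gamma$ by $\Gamma-\partial(Z\cap\Delta)$. By the residue theorem on $Z\cap\Delta$, this does not change (2). The new boundary misses $b^{-1}(w_0)$, so the new expression is holomorphic near $(z_0,w_0)$. As $a\ne z_0$ on the removed discs, it vanishes at $(z_0,w_0)$ exactly when this point lies in $(a,b)(Z)$.

*Complexity of $\Gamma$.* We claim that $\partial\Gamma$ has total mass at most $\kappa$, and that $\Im\mathcal L(a,z)$ and $\arg(b-w)$ have variation at most $\kappa$ along $\Gamma$.

The sets $\partial G_i$ and $\partial G_j$ lie on at most $\kappa$ lines and circles. Cut $a^{-1}(\partial G_i)$ at the isolated points given by Lemma 2 for these, at the critical points of $a$, and at the points where $a$ or $b$ is an end of a slit. There are at most $\kappa$ cut points, each with at most $3d$ branches. Each remaining analytic arc either lies in $K_j$ or misses it. Since $\partial Z$ is a cycle, $\Gamma$ has a constant coefficient $0$ or $\pm1$ on each arc. This bounds $\partial\Gamma$.

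The argument of $\zeta-z$ varies by at most $\pi$ on a slit and by $2\pi$ on the circle. This bounds the variation of $\Im\mathcal L(a,z)$, including its $m$ jumps. Finally, by Lemma 2, all but finitely many lines through $w$ have at most $\kappa$ preimages in $\Gamma$ under $b$. Integrating over the direction of the line bounds the variation of $\arg(b-w)$.

*Estimates.* The logarithm of the modulus of the exponential in (2) is
$$-\frac1{2\pi}\int_\Gamma\log|a-z|\,d\arg(b-w)-\frac1{2\pi}\int_\Gamma\Im\mathcal L(a,z)\,d\log|b-w|.$$
Integrate the second term by parts. By the claim, for almost all $(z,w)$,
$$\log|S_{ij}(z,w)|=\int_Z\log|a-z|\,d\mu_w+\int_Z\log|b-w|\,d\mu'_z,$$
where the signed measures have total variation at most $\kappa$. Moreover, $\mu_w$ does not depend on $z$, and $\mu'_z$ does not depend on $w$.

For $|\zeta|\le4$, the mean of $\bigl|\log|\zeta-z|\bigr|$ over a disc of radius $\rho$ in $\{|z|<4\}$ is $O(L)$. By Fubini's theorem, the mean of $\bigl|\log|S_{ij}|\bigr|$ over any bidisc of radius $\rho$ in $G_i\times G_j$ is at most $\kappa L$. The sub-mean value inequality gives the upper bound. By the definition of a good component, $S_{ij}$ has no zero in $\overline{\mathbb U}^2_{1+\delta/2}$. So on $\overline{\mathbb U}^2$ the function $\log|S_{ij}|$ equals its mean, which gives the lower bound. ∎

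**Lemma 7.** *For each $j$, there are $P_j,Q_j\in\mathbb C[\zeta]$ of degree at most $\kappa L$ such that $Q_j\ne0$ and $|P_j|\le|Q_j|$ on the closed unit disc, while $|P_j|\ge2|Q_j|$ within distance $3\rho$ of $\partial G_j$.*

*Proof.* Let $p$ range over the points $(1+h)e/|e|$, where $e\in E_j$ and $h$ is a power of $2$ in $[\delta/4,2]$. Put $P_j=\zeta\prod_p(1-\bar p\zeta)$ and $Q_j=\prod_p(\zeta-p)$. Each factor of the Blaschke product $P_j/Q_j$ has modulus at most $1$ in the unit disc and at least $1$ outside it.

Near the circle $|\zeta|=4$, the factor $\zeta$ suffices. Suppose that $\zeta$ is within $3\rho$ of a slit point $(1+x)e/|e|$, where $\delta/2\le x\le3$. Choose $h$ with $h\le x\le2h$. Since $3h-x\ge\delta/4\ge15\rho$, the corresponding $p$ satisfies
$$|1-\bar p\zeta|\ge x+h-9\rho\ge2(x-h+3\rho)\ge2|\zeta-p|.\qquad∎$$

*Proof of Theorem 4.* (a) By taking products, we may assume that $V$ is irreducible. A point lies on a hyperplane $z_j=c$ with $|c|>1$, and a hypersurface has its own equation. If a coordinate $z_j$ equals a constant $c$ on a curve, we take $z_j-c$ when $|c|>1$ and discard that coordinate otherwise. At least two coordinates remain, since $V$ misses the polydisc. We are thus in the setting of Lemmas 5–7.

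Let $S(z)=\prod_{i<j}S_{ij}(z_i,z_j)$ on $G=\prod G_j$. It vanishes on $V\cap G$ by Lemma 5. By Lemma 6, $|S|\le e^{\kappa L}$ on $\prod G_j^\rho$ and $|S|\ge e^{-\kappa L}$ on $\overline{\mathbb U}^n$. The Schwarz lemma, on balls of radius $\rho/2$ centred on $V$, gives $|S|\le e^{\kappa L}\min(1,\operatorname{dist}(\cdot,V))$ on $\prod G_j^{2\rho}$. With Lemma 3, we get
$$|S|^{2nd}\le e^{\kappa L}e^{n\psi}\quad\text{on }\textstyle\prod G_j^{2\rho}.\tag{3}$$

Choose smooth functions $0\le\chi_j\le1$ supported in $G_j^{2\rho}$, equal to $1$ on $G_j^{3\rho}$, and with gradient $O(1/\rho)$. For an integer $M\ge1$, put $Q=\prod Q_j(z_j)$ and
$$F=S^{2nd}Q^M\prod_j\chi_j(z_j),\qquad\varphi=2n\psi+2M\sum_j\log\max(|P_j(z_j)|,|Q_j(z_j)|).$$
By (3), $\int|F|^2e^{-\varphi}<\infty$. At each point of the support of $\bar\partial F$, Lemma 7 gives $|P_j|\ge2|Q_j|$ for some $j$. Hence $\int|\bar\partial F|^2e^{-\varphi}\le4^{-M}e^{\kappa L}$. Let $u$ be the solution of $\bar\partial u=\bar\partial F$ from Lemma 1, and put $s=F-u$.

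The function $s$ is entire, and $\int|s|^2e^{-\varphi}(1+|z|^2)^{-2}<\infty$. It is therefore a polynomial, with
$$\deg s\le M\sum_j\deg P_j+2nd+2.$$
Near a point $x\in V$, the weight $e^{-\varphi}$ dominates a multiple of $|z-x|^{-2n}$, which is not integrable. So $s$ vanishes on $V$.

On the unit polydisc, $u$ is holomorphic and $e^\varphi\le e^\kappa|Q|^{2M}$. The mean value inequality gives $|u/Q^M|\le2^{-M}e^{\kappa L}$ on $\overline{\mathbb U}^n_{1-\rho}$. For some $M\le\kappa L$, this is less than the minimum of $|S|^{2nd}$ there. Then $s=Q^M(S^{2nd}-u/Q^M)$ has no zero in $\overline{\mathbb U}^n_{1-\delta/100}$, and $\deg s\le\kappa L^2$.

To reach the closed unit polydisc, apply this result to the curve $(1-\delta/100)V$, with $\delta/2$ in place of $\delta$. If $s_1$ is the polynomial obtained, then $s_1((1-\delta/100)z)$ is stable and vanishes on $V$.

(b) Bézout's inequality gives $d\le D^n$. Take $s$ from (a), and let $\bar s$ be the polynomial with conjugate coefficients, which is also stable. The effective Nullstellensatz (Kollár, 1988; Jelonek, 2005) gives $s^e\in I\otimes\mathbb C$ for some $e\le\max(3,D)^n$. So $(s\bar s)^e$ is a stable element of $I\otimes\mathbb R$, of degree $N\le D^{O(n)}L^2$.

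Let $I_{\le N}$ be the space of elements of $I$ of degree at most $N$. It is dense in $I_{\le N}\otimes\mathbb R$, and stability is an open condition. Hence $I_{\le N}$ contains a stable polynomial. ∎

The following procedure returns a stable element of least degree, using exact arithmetic only. For the ideals of Theorem 4(b), that theorem bounds the last value of $N$. We make no claim about its running time.

> **Algorithm** `MinimalStablePolynomial`
>
> **Input:** generators of an ideal $I\subset\mathbb Q[z]$ whose variety misses $\overline{\mathbb U}^n$.
>
> **Output:** a stable $s\in I$ of least degree.
>
> **For** $N=0,1,2,\dots$ **do**
>
> ⋄ Compute a basis $e_1,\dots,e_m$ of $I_{\le N}$ from a Gröbner basis for a graded order.
>
> ⋄ Decide by real quantifier elimination whether $\sum c_le_l$ is stable for some $c\in\mathbb R^m$.
>
> ⋄ If so, enumerate $c\in\mathbb Q^m$ and **return** the first stable $\sum c_le_l$.

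## 4. A lower bound on the degree

The examples come from the twisted cubic $(t,-t^2,t^3)$, whose three coordinates never all have positive real part. We chain $k$ copies of it. For a rational $h\in(0,1]$ and $t\in\mathbb C^k$, put $t_{k+1}=0$ and
$$x_0=t_1-h,\qquad x_j=t_j^3+t_{j+1},\qquad y_j=-t_j^2\qquad(1\le j\le k).\tag{4}$$
Let $V_{k,h}\subset\mathbb C^{2k+1}$ be the image of $\{t\mid x_j\ne-1\text{ for all }j\}$ under
$$z_j=\frac{1-x_j}{1+x_j}\quad(0\le j\le k),\qquad w_j=1-y_j\quad(1\le j\le k).$$
This map is proper and has finite fibres. So $V_{k,h}$ is an irreducible variety of dimension $k$, defined over $\mathbb Q$, whose degree is bounded in terms of $k$.

**Theorem 8.** *Let $k\ge1$.*

*(a) The variety $V_{k,h}$ misses $\overline{\mathbb U}^{2k+1}_{1+\gamma}$, where $\gamma=(h/2)^{3^k}/106$.*

*(b) There is $c_k>0$ such that, for all small enough $h$, every stable complex polynomial vanishing on $V_{k,h}$ has degree at least $c_k\log^{2k}(1/h)$.*

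*Consequently, for $n\ge2k+1$ and all small enough $\delta$, some $k$-dimensional variety in $\mathbb C^n$, defined over $\mathbb Q$ and of degree bounded in terms of $k$, misses $\overline{\mathbb U}^n_{1+\delta}$ and requires degree at least $c'_k\log^{2k}(1/\delta)$, where $c'_k>0$.*

The proof rests on a lemma which shows that each cubic multiplies the number of clustered roots by a squared logarithm. Let $\mathbb H=\{\Re x\ge0\}$ and $\mathbb B=\{|y-1|\le1\}$. For a nonzero univariate polynomial $g$, let $\nu(g,\epsilon)$ be the number of its roots of modulus at most $\epsilon$, counted with multiplicity.

**Lemma 9.** *There are absolute constants $c_0,\epsilon_*>0$ with the following property. For each $0<\epsilon\le\epsilon_*$, there are probability measures $\pi_\epsilon$ on $(0,1]$ and $\mu_\epsilon$ on $\mathbb H\times\mathbb B$ such that*
$$1+\int\nu\bigl(f(a,b,\cdot),\epsilon\bigr)\,d\mu_\epsilon(a,b)\ \ge\ c_0\log^2(1/\epsilon)\int\nu\bigl(f(\mathrm ir+\cdot,\,r^2,\,-\mathrm ir^3),\epsilon^7\bigr)\,d\pi_\epsilon(r)$$
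*for every polynomial $f(a,b,c)$ that has degree at most $1/\epsilon$ in each variable and no zero in $\mathbb H\times\mathbb B\times\mathbb H$.*

*Proof.* In this proof, $C$ denotes absolute constants. Put $\ell=\log(1/\epsilon)$. We use $t=e^{\sigma+\mathrm i\theta}$ with $(\sigma,\theta)$ in the rectangle
$$\mathcal R=[-4\ell,-\ell]\times[\pi/12,\pi/2].$$
Let $b(t)=-e^{3\pi\mathrm i/8}t^2$. Its argument lies in $[-11\pi/24,3\pi/8]$, so $b(t)\in\mathbb B$ for small $\epsilon$. We always have $t\in\mathbb H$. On the two rays $\theta=\pi/8$ and $\theta=\pi/2$, we also have $t^3\in\mathbb H$.

*Step 1: averaging.* Put $\beta=\pi/(3\ell)$ and $\omega(\sigma)=\sin(\beta(\sigma+4\ell))$. For a function $v$, write
$$\langle v\rangle(\theta)=\int_{-4\ell}^{-\ell}v(e^{\sigma+\mathrm i\theta})\,\omega(\sigma)\,d\sigma.$$
Suppose that $v=-\log|g|\ge0$ on $\mathcal R$, where $g\not\equiv0$ is holomorphic near $\mathcal R$. Then $\langle v\rangle$ is continuous. The function $v$ is nonnegative and superharmonic, and $\omega$, extended by zero, satisfies $\omega''\ge-\beta^2\omega$. Hence $\langle v\rangle''\le\beta^2\langle v\rangle$ in the sense of distributions. With $v^*=\max\langle v\rangle$, we obtain
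$$\langle v\rangle(\theta)-\tfrac12\beta^2v^*\theta^2\ \text{ is concave},\qquad v^*\le20\,\langle v\rangle(\pi/8).\tag{5}$$
For the second assertion, write $\pi/8$ as a convex combination of a maximum point and an end of $[\pi/12,\pi/2]$. The maximum point has weight at least $1/10$. Concavity gives $\langle v\rangle(\pi/8)\ge(1/10-\beta^2)v^*$, which suffices for small $\epsilon$.

*Step 2: shifting $c$.* Put $\Lambda=2\epsilon^3$ and $\eta=\epsilon^6$. For $\lambda\in\{0,\eta\}$, define
$$v_\lambda(t)=\log\left|\frac{f(t+\lambda,b(t),t^3+\Lambda)}{f(t+\lambda,b(t),t^3)}\right|,\qquad n_\lambda(t)=\nu\bigl(f(t+\lambda,b(t),\cdot),\epsilon\bigr).$$
The numerator has no zero on $\mathcal R$, and the denominator has none on the two rays. Each root $\xi$ of $f(t+\lambda,b(t),\cdot)$ has $\Re\xi<0$. As $\Lambda\ge2|t|^3$, it satisfies $|t^3+\Lambda-\xi|\ge|t^3-\xi|$. So $v_\lambda\ge0$, and (5) applies.

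Let $\mu_\epsilon$ be the law of $(t+\lambda,b(t))$ when $\sigma\in[-4\ell,-\ell]$, $\theta\in\{\pi/8,\pi/2\}$ and $\lambda\in\{0,\eta\}$ are chosen uniformly and independently. Let $J$ denote the left side of the inequality to be proved. On each ray, $\int(1+n_\lambda)\,d\sigma\le12\ell J$.

Near the two rays, $v_\lambda$ is the real part of the holomorphic function
$$H_\lambda(t)=\int_0^\Lambda\frac{\partial_cf}{f}(t+\lambda,b(t),t^3+u)\,du=\sum_\xi\int_0^\Lambda\frac{du}{t^3+u-\xi}.$$
On these rays, the roots with $|\xi|>\epsilon$ contribute at most $4\epsilon$ in total. Each other root contributes at most $\pi$ to $|\Im H_\lambda|$. On the ray $\theta=\pi/8$, it contributes at most $\log(1+\Lambda/\Re t^3)\le C\ell$ to $v_\lambda$.

It follows that $\langle v_\lambda\rangle(\pi/8)\le C\ell^2J$, and so $\beta^2v_\lambda^*\le CJ$ by (5). On each of the two rays, the Cauchy–Riemann equations and an integration by parts give
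$$|\langle v_\lambda\rangle'|=\left|\int\Im H_\lambda\;\omega'\,d\sigma\right|\le CJ.$$
By the concavity in (5), a bound of the same form holds between the rays. Therefore
$$|\langle v_\lambda\rangle(\pi/2)-\langle v_\lambda\rangle(\pi/8)|\le CJ.\tag{6}$$

*Step 3: shifting $a$.* On $\mathbb H\times\mathbb B\times\mathbb H$, put
$$F(a,b,c)=\log\left|\frac{f(a+\eta,b,c)}{f(a,b,c)}\right|=\sum_\alpha\log\frac{|\eta-\alpha|}{|\alpha|},$$
where $\alpha$ runs over the roots of $f(a+\cdot,b,c)$. These roots satisfy $\Re\alpha<-\Re a$. Every term is thus nonnegative, and
$$\ell\,\nu\bigl(f(a+\cdot,b,c),\epsilon^7\bigr)\le F(a,b,c)\le\frac{\eta}{\epsilon\,\Re a}.\tag{7}$$

Write $F_u(t)=F(t,b(t),t^3+u)$ for $u\in\{0,\Lambda\}$. On the two rays we have
$$v_0-v_\eta=F_0-F_\Lambda.$$
By (7), both $F_0$ and $F_\Lambda$ lie in $[0,2\epsilon]$ on the ray $\theta=\pi/8$. The function $F_\Lambda$ is harmonic and nonnegative on all of $\mathcal R$, so (5) gives $\langle F_\Lambda\rangle(\pi/2)\le C\ell\epsilon$. Together with (6), these facts yield
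$$\langle F_0\rangle(\pi/2)\le CJ.$$

For $t=\mathrm ir$, we have $b(t)=e^{3\pi\mathrm i/8}r^2$. The function $F(\mathrm ir,\cdot,-\mathrm ir^3)$ is harmonic and nonnegative on the sector $\{|\arg b|<5\pi/12,\ |b|<1/2\}\subset\mathbb B$. Harnack's inequality gives $F(\mathrm ir,r^2,-\mathrm ir^3)\le CF_0(\mathrm ir)$. By (7), with $r=e^\sigma$,
$$\ell\int\nu\bigl(f(\mathrm ir+\cdot,r^2,-\mathrm ir^3),\epsilon^7\bigr)\,\omega(\sigma)\,d\sigma\le CJ.$$
Since $\int\omega\,d\sigma=6\ell/\pi$, the lemma follows with $\pi_\epsilon$ proportional to $\omega\,d\sigma$. ∎

*Proof of Theorem 8.* (a) Suppose that all $|z_j|$ and $|w_j|$ are at most $1+\gamma$. The bounds on $w_j$ give $|t_j|\le2$ and $\Re t_j^2\le\gamma$. Hence $|x_j|\le10$ and
$$\Re x_j=\tfrac14(1-|z_j|^2)|1+x_j|^2\ge-100\gamma.$$
Put $\xi_j=\Re t_j$. Then $\xi_1\ge h/2$. If $\xi_j>0$, we have
$$\Re t_j^3=-2\xi_j^3+3\xi_j\Re t_j^2\le-2\xi_j^3+6\gamma,$$
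so $\xi_{j+1}\ge2\xi_j^3-106\gamma$. By induction, $\xi_{j+1}\ge(h/2)^{3^j}$ for all $j\le k$. This contradicts $t_{k+1}=0$.

(b) Let $s$ be stable, of degree $N$, and zero on $V_{k,h}$. Put $\epsilon_m=h^{7^{-m}}$ for $0\le m\le k$. We may assume that $N\le1/\epsilon_k$, since otherwise the bound holds for small $h$. The polynomial
$$f(x,y)=\prod_{j=0}^k(1+x_j)^N\ s\left(\frac{1-x_0}{1+x_0},\dots,\frac{1-x_k}{1+x_k},1-y_1,\dots,1-y_k\right)$$
has degree at most $N$ in each variable. It has no zero in $\mathbb H^{k+1}\times\mathbb B^k$, and it vanishes at the points (4).

For $0\le m\le k$, define a univariate polynomial $f_m(\lambda)$ by substituting in $f$
$$x_m=t_{m+1}+\lambda,\qquad x_j=t_j^3+t_{j+1},\quad y_j=-t_j^2\quad(j>m).$$
Its parameters are $t_{m+1},\dots,t_k\in\mathrm i[0,1]$ and the pairs $(x_{j-1},y_j)\in\mathbb H\times\mathbb B$ for $1\le j\le m$. Note that $f_m(0)\ne0$. We claim that, for small $h$ and uniformly in $t_{m+1},\dots,t_k$,
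$$\int\nu(f_m,\epsilon_m)\,d\mu_{\epsilon_1}(x_0,y_1)\cdots d\mu_{\epsilon_m}(x_{m-1},y_m)\ge c_m\log^{2m}(1/h),\tag{8}$$
with constants $c_m>0$ independent of $h$ and $s$.

For $m=0$, this holds because $f_0(-h)=0$. For $m\ge1$, fix the first $m-1$ pairs and $t_{m+1},\dots,t_k$. Apply Lemma 9, with $\epsilon=\epsilon_m$, in the variables
$$a=x_{m-1},\qquad b=y_m,\qquad c=x_m-t_{m+1}.$$
The polynomial on the left of its inequality is $f_m$. The one on the right is $f_{m-1}$ with $t_m=\mathrm ir$, and $\epsilon_m^7=\epsilon_{m-1}$. Now integrate over the first $m-1$ pairs and use the induction hypothesis. The left side of (8) is then at least a positive constant times $\log^{2m}(1/h)$, minus $1$. This proves (8) for small $h$.

Taking $m=k$ and using $\nu(f_k,\epsilon_k)\le N$ proves (b).

For the last assertion, put $h_0=2(106\delta)^{3^{-k}}$ and choose a rational $h\in[h_0,2h_0]$. Then $\gamma\ge\delta$, and $V_{k,h}\times\{0\}\subset\mathbb C^n$ has the stated properties. ∎

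## 5. Examples and consequences

Take $k=1$ and write $A=1-z_0+h(1+z_0)$. The curve $V_{1,h}$ is the common zero set of
$$p_1=(1+z_0)^3(1-z_1)-A^3(1+z_1),\qquad p_2=(1+z_0)^2(w_1-1)-A^2.\tag{9}$$
Indeed, $p_2\ne0$ when $z_0=-1$, and elsewhere the parameter is $t_1=A/(1+z_0)$. The generators have degrees $4$ and $3$. Yet, by Theorems 4 and 8, the least degree of a stable element of $\langle p_1,p_2\rangle$ is $\Theta(\log^2(1/h))$ as $h\to0$.

The *bit-size* of a rational polynomial is the largest binary length of a numerator or denominator of its coefficients.

**Corollary 10.** *Fix $n\ge3$ and $D\ge4$. Consider the ideals of $\mathbb Q[z_1,\dots,z_n]$ with generators of degree at most $D$ and bit-size at most $\tau$, whose variety misses $\overline{\mathbb U}^n$ and has only components of dimension $0$, $1$ or $n-1$. The maximum over these ideals of the least degree of a stable element is $\Theta(\tau^2)$ as $\tau\to\infty$.*

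*Proof.* For the lower bound, use (9) with $h=2^{-\lfloor\tau/4\rfloor}$, and add the remaining $n-3$ coordinates as generators.

For the upper bound, we may assume that $V(I)\ne\emptyset$ and that the generators are linearly independent, so that their number is bounded. The number $R=\min_{z\in V(I)}\max_j|z_j|$ is a semialgebraic function of their coefficients, defined over $\mathbb Q$. By quantifier elimination, $R-1$ is a positive root of a nonzero integer polynomial of bounded degree and bit-size $O(\tau)$. Cauchy's bound gives $R-1\ge2^{-O(\tau)}$, and Theorem 4(b) applies. ∎

**Remark 11.** Consider a single-output plant $p_1^{-1}(p_2,\dots,p_r)$ and a controller $u_1^{-1}(u_2,\dots,u_r)^T$, where each of the two tuples has no common factor. Up to signs and additive constants, the closed-loop transfer functions are the $u_ip_j/s$, with $s=\sum u_ip_i$. The controller is therefore stabilizing exactly when $s$ is stable.

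By Hermann (1926), the cofactors of a given $s\in I$ can be chosen of degree at most $\deg s$ plus a constant depending on $n$, $D$ and $r$. So every stabilizable single-output 3D plant of fixed size and degree, and of bit-size $\tau$, has a stabilizing controller of degree $O(\tau^2)$. The plant $p_2/p_1$ given by (9) shows that this order cannot be lowered.

**Remark 12.** For varieties of bounded degree and dimension $k$ in $\mathbb C^{2k+1}$, the optimal exponent of $\log(1/\delta)$ is $0$ when $k=0$ and $2$ when $k=1$. For $k\ge2$, Theorem 8 rules out every exponent below $2k$. We do not know whether $2k$ suffices.
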